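# A Short Proof of the Dominance Criteria for Restricted Fragments in the Dial-a-Ride Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rist and Forbes (2021) build dial-a-ride routes from restricted fragments, which are runs of pickups followed by runs of deliveries. Their two theorems give conditions under which one restricted fragment can replace another with the same locations and the same start and end nodes. The first assumes that there are no unmatched deliveries, and the second that there are no unmatched pickups. This paper proves both theorems by one construction: traverse the new fragment without waiting, and then clip each service time to its feasible range. The proof is self-contained and needs no formula for early or late schedules, no interpolation, and no analysis of waiting time. The same construction gives a sufficient condition for domination when unmatched pickups and deliveries occur together.

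**Keywords:** vehicle routing • dial-a-ride problem • restricted fragments • dominance • difference constraints

## 1. Introduction

In the dial-a-ride problem (DARP), vehicles carry customers from pickup to delivery locations subject to capacities, time windows, and maximum ride times. Rist and Forbes (2021) solve it by enumerating short pieces of routes, called restricted fragments, and joining them in an integer program. Their Theorems 1 and 2 identify fragments that can be discarded because another fragment can always take their place. Ride times are the obstacle to such a replacement, because they tie service times inside a fragment to service times elsewhere on the route.

The original proofs, which are the only ones we know of, study the latest and earliest schedules of a fragment as functions of a time parameter. Theorem 1 rests on three results:

- a piecewise linear form for the late schedule, adapted from Gschwind and Irnich (2015);
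- a rule for comparing such functions from their values at two points;
- a comparison of fragment durations due to Sippel (2019).

These are Proposition 3, Corollary 2, and Proposition 7 of Rist and Forbes (2021). Theorem 2 has a separate development, with a formula for the early schedule (their Proposition 5), another two-point comparison, and a case distinction on waiting time. In a related setting, van Montfort, Leitner, and Paradiso (2026) avoid conflicting timing requirements by allowing temporal dependencies only at the two ends of a fragment.

The tool used here is standard. Solutions of difference constraints are closed under translation and under componentwise maxima and minima. In particular, the earliest feasible times form a solution, as do the latest. See Dechter, Meiri, and Pearl (1991) for this fact in temporal networks and Gschwind and Irnich (2015) for late schedules in the DARP. The closest precursor of our construction is the early schedule formula of Rist and Forbes (2021), which takes the maximum of a no-wait vector and the earliest schedule. We clip from both sides, and we need only that the result is feasible, not that it is earliest or latest.

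This paper makes two contributions. The main one is a proof of both theorems that replaces all the auxiliary results above with a three-line lemma and one substitution argument. The second is a by-product: the argument also applies to fragments having both unmatched pickups and unmatched deliveries, a case that Rist and Forbes discuss but do not cover.

Section 2 fixes definitions, Section 3 proves the two theorems, and Section 4 treats arbitrary loads. Section 5 concludes, and an appendix explains how two details of the original statements are read.

## 2. The Dial-a-Ride Problem

Let $P$ and $D$ be the sets of pickup and delivery locations, and let $o^+$ and $o^-$ be the depots. Customer $p\in P$ has a delivery location $d(p)$, a nonnegative demand, and a maximum ride time $r_p$. Setting $d(o^+)=o^-$ lets $r_{o^+}$ bound the route duration. Location $i$ has time window $[e_i,l_i]$. Moving from $i$ to $j$ takes time $t_{ij}$ and costs $c_{ij}$. Paths never repeat a location, so we index times by location rather than by position.

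**Definition 1 (Timetable and Schedule).** A *timetable* for a path is a real vector $x$ satisfying

$$x_j-x_i\ge t_{ij}\qquad\text{whenever } j \text{ directly follows } i, \tag{1}$$

$$x_{d(p)}-x_p\le r_p\qquad\text{whenever the path visits } p \text{ and later } d(p). \tag{2}$$

A *schedule* is a timetable that also satisfies $e_i\le x_i\le l_i$ at every location of the path.

**Definition 2 (Route).** A *route* is a path from $o^+$ to $o^-$ that has a schedule, respects the vehicle capacity, and for each customer $p$ either visits $p$ and later $d(p)$ or visits neither.

**Definition 3 (Restricted Fragment).** Remove the depots from a route and cut it wherever a delivery is followed by a pickup. Each piece, together with the sets of customers on board just before and just after it, is a *restricted fragment*, or *fragment* for short.

A fragment $h$ therefore has a schedule, and all its pickups precede all its deliveries. Write $c_h$ for its travel cost, $\mathrm{Locs}(h)$ for its set of locations, and $a$ and $z$ for its first and last locations. The node $\mathrm{Start}(h)$ consists of $a$ and the initial load $\mathrm{Load}(\mathrm{Start}(h))$. The node $\mathrm{End}(h)$ consists of $z$ and the final load $\mathrm{Load}(\mathrm{End}(h))$. A pickup or delivery of $h$ is *unmatched* if its partner lies outside $h$.

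**Definition 4 (Domination).** A fragment $f$ *dominates* a fragment $g$ if substituting $f$ for $g$ in any route gives a route through the same locations at no greater cost.

## 3. Dominating Restricted Fragments

### 3.1. Clipping

Each constraint in (1) and (2) has the form $x_i\le x_j+c$. Such an inequality survives adding a constant to every entry of $x$. If it holds throughout a bounded, nonempty family of vectors, then it also survives taking the supremum, or the infimum, of both sides. Hence *timetables are closed under translation and under componentwise suprema and infima.*

For a fragment $h$, let $E_h(i)$ and $L_h(i)$ be the smallest and largest service times at $i$ over all schedules of $h$. Let $T_h(i,j)$ be the total travel time along $h$ from $i$ to $j$. Summing (1) shows that $x_j-x_i\ge T_h(i,j)$ for every timetable $x$. We abbreviate

$$T_h=T_h(a,z),\qquad E_h=E_h(z),\qquad L_h=L_h(a).$$

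For $t\ge E_h$, the *late schedule* $\tau^{\mathrm{late}}_h(t)$ is the componentwise supremum of the schedules that serve $z$ no later than $t$. For $t\le L_h$, the *early schedule* $\tau^{\mathrm{early}}_h(t)$ is the componentwise infimum of the schedules that serve $a$ no earlier than $t$. By closure, each is itself a schedule obeying the stated bound. Directly from the definitions,

$$\tau^{\mathrm{late}}_{h,i}(l_z)=L_h(i),\qquad \tau^{\mathrm{early}}_{h,i}(e_a)=E_h(i). \tag{3}$$

**Lemma 1 (Clipping).** *If $x$ is a timetable for a fragment $h$, then*

$$\bar x_i=\max\{E_h(i),\ \min\{x_i,\ L_h(i)\}\}$$

*defines a schedule for $h$.*

**Proof.** The vectors $E_h(\cdot)$ and $L_h(\cdot)$ are the infimum and supremum of all schedules, so they are timetables. By closure again, $\bar x$ is a timetable. Finally, $e_i\le E_h(i)\le\bar x_i\le L_h(i)\le l_i$. □

### 3.2. Replacing a Fragment

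From now on, we compare fragments $f$ and $g$ with

$$c_f\le c_g,\quad \mathrm{Start}(f)=\mathrm{Start}(g),\quad \mathrm{End}(f)=\mathrm{End}(g),\quad \mathrm{Locs}(f)=\mathrm{Locs}(g). \tag{4}$$

They share the sets

$$U=\{a\}\cup\{\text{unmatched pickups}\},\qquad V=\{z\}\cup\{\text{unmatched deliveries}\}.$$

The rest of a route can only benefit from later service in $U$ and earlier service in $V$.

**Proposition 1.** *Assume (4). Suppose that, for all $u\in U$, all $v\in V$, and every schedule $\sigma$ of $g$,*

$$L_f(u)\ge L_g(u),\qquad E_f(v)\le E_g(v), \tag{5}$$

$$T_f(u,v)\le\sigma_v-\sigma_u. \tag{6}$$

*Then $f$ dominates $g$.*

**Proof.** Let $\sigma$ be a schedule of a route containing $g$. Traverse $f$ without waiting: put $x_i=s+T_f(a,i)$, where $s$ is the least number for which $x_u\ge\sigma_u$ for all $u\in U$. Equality holds at some $u^*\in U$, so (6) gives

$$x_v=\sigma_{u^*}+T_f(u^*,v)\le\sigma_v\qquad\text{for all } v\in V.$$

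The vector $x$ satisfies (1) with equality. It satisfies (2) because no ride is longer under $x$ than under a schedule of $f$. Lemma 1 therefore gives a schedule $\bar x$ of $f$, and by (5),

$$\bar x_u\ge\min\{x_u,L_f(u)\}\ge\sigma_u\quad(u\in U),\qquad \bar x_v\le\max\{x_v,E_f(v)\}\le\sigma_v\quad(v\in V).$$

Substitute $f$ for $g$, using $\bar x$ on $f$ and $\sigma$ elsewhere. The only timing constraints linking $f$ to the rest of the route are travel into $a$, travel out of $z$, and the ride times of unmatched pickups and deliveries. The last display shows that all of them still hold.

Both fragments serve the same pickups before the same deliveries, so pairing, precedence, and the peak load are unchanged. By (4), the cost does not increase. □

### 3.3. The Dominance Criteria

**Theorem 1 (Rist and Forbes 2021).** *Let $f$ and $g$ satisfy (4), $\mathrm{Load}(\mathrm{Start}(g))\subseteq\mathrm{Load}(\mathrm{End}(g))$, and*

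$$T_f\le T_g,\qquad E_f\le E_g,\qquad L_f\ge L_g. \tag{7}$$

*Suppose that every unmatched pickup $u$ satisfies*

$$\tau^{\mathrm{late}}_{f,u}(t)\ge\tau^{\mathrm{late}}_{g,u}(t)\qquad\text{for } t=E_g\text{ and } t=l_z. \tag{8}$$

*Then $f$ dominates $g$.*

**Proof.** The load condition excludes unmatched deliveries, so $V=\{z\}$. In view of (3), condition (5) is part of the hypotheses. For $u=a$, condition (6) holds because $T_f\le T_g\le\sigma_z-\sigma_a$.

Now let $u$ be an unmatched pickup and $\sigma$ a schedule of $g$. Translate $\sigma$ earlier so that it ends at $E_g$, giving $x_i=\sigma_i-\sigma_z+E_g$. Since $x_i\le\sigma_i\le L_g(i)$, clipping $x$ for $g$ lowers no entry, and it leaves $x_z=E_g$ unchanged. Thus $\bar x$ is a schedule of $g$ ending at $E_g$, and

$$\sigma_u-\sigma_z+E_g\ \le\ \bar x_u\ \le\ \tau^{\mathrm{late}}_{g,u}(E_g)\ \le\ \tau^{\mathrm{late}}_{f,u}(E_g)\ \le\ E_g-T_f(u,z).$$

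This is (6), so Proposition 1 applies. □

The second criterion is the mirror image of the first.

**Theorem 2 (Rist and Forbes 2021).** *Let $f$ and $g$ satisfy (4), (7), and $\mathrm{Load}(\mathrm{Start}(g))\supseteq\mathrm{Load}(\mathrm{End}(g))$. Suppose that every unmatched delivery $v$ satisfies*

$$\tau^{\mathrm{early}}_{f,v}(t)\le\tau^{\mathrm{early}}_{g,v}(t)\qquad\text{for } t=e_a\text{ and } t=L_g. \tag{9}$$

*Then $f$ dominates $g$.*

**Proof.** Here $U=\{a\}$. Condition (5), and condition (6) for $v=z$, follow as before. For an unmatched delivery $v$, translate a schedule $\sigma$ of $g$ later so that it starts at $L_g$, giving $x_i=\sigma_i-\sigma_a+L_g$. Clipping raises no entry and leaves $x_a=L_g$ unchanged. Hence

$$\sigma_v-\sigma_a+L_g\ \ge\ \bar x_v\ \ge\ \tau^{\mathrm{early}}_{g,v}(L_g)\ \ge\ \tau^{\mathrm{early}}_{f,v}(L_g)\ \ge\ L_g+T_f(a,v).$$

This is (6), so Proposition 1 applies. □

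## 4. Fragments with Arbitrary Loads

Rist and Forbes (2021, section 5) explain their load conditions by exhibiting a fragment for which neither the early nor the late schedule is best for all customers. Proposition 1 does not need a best schedule, because it adapts the new schedule to the old one. To use it as a test, it remains only to remove the quantifier over $\sigma$.

**Corollary 1.** *Let $f$ and $g$ satisfy (4), with no inclusion assumed between the initial and final loads. Suppose that all $u\in U$ and $v\in V$ satisfy (5) and*

$$T_f(u,v)\le\max\{T_g(u,v),\ E_g(v)-L_g(u)\}. \tag{10}$$

*Then $f$ dominates $g$. Every pair satisfying the hypotheses of Theorem 1 or Theorem 2 passes this test.*

**Proof.** Both terms in the maximum are lower bounds on $\sigma_v-\sigma_u$ for every schedule $\sigma$ of $g$. Thus (10) implies (6), and Proposition 1 applies.

Conversely, take the no-wait timetable of $g$ that serves $u$ at $L_g(u)$, and clip it. The resulting schedule has $\sigma_u=L_g(u)$ and $\sigma_v\le\max\{L_g(u)+T_g(u,v),\,E_g(v)\}$, so (6) implies (10). The proofs of both theorems establish (5) and (6), which gives the last claim. □

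## 5. Conclusion

Both dominance theorems of Rist and Forbes (2021) follow from the fact that clipping a timetable produces a schedule. Clipping a translate of the old schedule shows that the new fragment is fast enough. Clipping a no-wait timetable of the new fragment then supplies the replacement. This second step works for any initial and final loads shared by the two fragments. We have not measured how many additional fragments the resulting test removes on benchmark instances.

## Appendix. The Original Statements

Theorems 1 and 2 have the hypotheses numbered (11)–(20) and (21)–(30), respectively, by Rist and Forbes (2021). Two details need comment.

First, the closing reference to "(11)–(18)" in their Theorem 2 is read as (21)–(28). A literal reading would only add a hypothesis, so it is also covered.

Second, the deadline in their condition (20) is read as that of the last location, $l_{i_K}=l_z$. This is how their proof uses it, as an upper bound on the time at which the fragment ends. It cannot be the deadline $l_{i_k}$ of the unmatched pickup, as the following example shows.

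Write $d_j=d(p_j)$. Place $p_1,p_2,p_3$ at position $0$ of a line, and place $p_4,p_5$ and all deliveries at position $1$. Travel times and costs are distances. The windows are $[0,0]$ at $p_1$ and $p_2$, $[0,1]$ at $p_3$, $[2,2]$ at $p_4$, and $[0,2]$ at all other customer locations. Let $r_{p_3}=1$, and let all other limits be nonbinding. Consider

$$f=(p_1,p_3,p_2,d_1,d_2),\qquad g=(p_1,p_2,p_3,d_1,d_2).$$

Both are fragments, since either can be followed by $(p_5,d_3,d_5)$. Both have $c=T=E=1$ and $L=0$, and both late schedules for $t=E_g=l_{p_3}=1$ serve $p_3$ at time $0$. Yet only $g$ can be followed by $(p_4,d_3,d_4)$, which requires serving $p_3$ at time $1$. Hence $f$ does not dominate $g$.

## References

Dechter R, Meiri I, Pearl J (1991) Temporal constraint networks. *Artificial Intelligence* 49:61–95.

Gschwind T, Irnich S (2015) Effective handling of dynamic time windows and its application to solving the dial-a-ride problem. *Transportation Sci.* 49(2):335–354.

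Rist Y, Forbes MA (2021) A new formulation for the dial-a-ride problem. *Transportation Sci.* 55(5):1113–1135.

Sippel L (2019) An exact algorithm for the ER-DARP. Unpublished honours thesis, University of Queensland, Brisbane, Australia. As cited by Rist and Forbes (2021).

van Montfort L, Leitner M, Paradiso R (2026) An exact algorithm for vehicle routing problems with temporal dependency constraints. Preprint, arXiv:2604.16064.
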